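# A corner in the coefficients separates the Brownian part of a diffusion from its jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary jump diffusion with unknown drift $b$, diffusion coefficient $\sigma$, jump coefficient $\xi$ and Lévy measure $\nu$ is observed $n$ times with step $\Delta=n^{-a}$. If the small jumps are only known to satisfy $\int|z|^\beta\nu(dz)\le K$, the squared risk for $\sigma^2$ cannot be polynomially smaller than $\Delta^{2-\beta}$, even when $\sigma$ and $\xi$ are constant. We show that less regular coefficients can be easier to estimate. Suppose that the jumps are bounded and that the coefficients are smooth except at one known point, where $\xi/\sigma$ has a corner. Then the minimax squared risk for the functions $\sigma^2$ and $\xi^2$ is of order $n^{-2(2-\beta)/(7-2\beta)}$ for every $0<a<2/(7-2\beta)$. This rate does not depend on the sampling step.

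**Résumé.** Lorsque le rapport $\xi/\sigma$ d'une diffusion à sauts présente un point anguleux, la densité invariante permet de distinguer la partie brownienne des petits sauts. Nous en déduisons des estimateurs de $\sigma^2$ et $\xi^2$ dont le risque ne comporte pas de terme de discrétisation, et nous montrons que leur vitesse est minimax.

## 1 Introduction

Let $X$ be the stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\xi(X_{t-})\,dL_t. \tag{1}$$
Here $W$ is a Brownian motion and $L$ is an independent centred pure jump Lévy process. Its Lévy measure satisfies $\int z^2\nu(dz)=1$ and $\int|z|^\beta\nu(dz)<\infty$ for some $\beta<2$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta\to0$ and $n\Delta\to\infty$. All of $b,\sigma,\xi,\nu$ are unknown.

Schmisser (2013) estimates $g=\sigma^2+\xi^2$ from the squared increments, and $\sigma^2$ from the truncated ones. Jumps smaller than $\sqrt\Delta$ survive the truncation and leave a remainder $\Delta^{1-\beta/2}\ln^4n$ in her risk bound. Related estimators are studied by Mancini and Renò (2011), Mies (2021) and Amorino et al. (2022). Some remainder is unavoidable: for the integrated volatility, Jacod and Reiß (2014) prove the lower bound $(\Delta/\ln n)^{2-\beta}$ on the squared error. The methods known to us that pass this bound assume stable-like small jumps (Jacod and Todorov, 2014; Amorino and Gloter, 2020).

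The lower bound is built from processes with constant coefficients, whereas Schmisser's coefficients are only Lipschitz and may have corners. We ask whether a corner makes the separation of $\sigma^2$ from $\xi^2$ harder or easier.

It makes it easier. Let $\pi$ be the stationary density, and let $v^2=\xi^4\int z^4\nu(dz)$ be the fourth infinitesimal moment. Then $\sigma^2=g-\theta v$ for an unknown number $\theta$. We prove that $\sigma^2\pi$ is continuously differentiable. If $\xi/\sigma$ has a corner at $0$, this forces
$$\theta=\frac{[(g\pi)']}{[(v\pi)']},\qquad\text{where }[f']=f'(0+)-f'(0-).$$
The observed positions reveal $\pi$ at scales far below $\sqrt\Delta$, where the increments no longer distinguish jumps from Brownian motion. This leads to an estimator of the whole function $\sigma^2$ with squared risk of order
$$\rho_n=n^{-2(2-\beta)/(7-2\beta)}\qquad\text{when }\Delta=n^{-a},\quad0<a<a_*=\frac2{7-2\beta}.$$
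This rate is polynomially smaller than $\Delta^{2-\beta}$ and requires no regularity of $\nu$. We prove that it is minimax, and that the threshold $a_*$ cannot be raised.

Several ingredients are borrowed. Bandi and Nguyen (2003) and Johannes (2004) use higher infinitesimal moments, and identify the jump part through a parametric jump law. For diffusions without jumps, the link between $\sigma$ and $\pi$ is exploited by Aït-Sahalia (1996), Gobet et al. (2004) and Chorowski (2018). Our estimator of $g$ combines the higher order differences of Stanton (1997) with series instrumental regression (Newey and Powell, 2003). Our lower bound trades Brownian variance for small jumps, as Jacod and Reiß do. To our knowledge, the use of a corner to separate the two noises is new, as is the rate $\rho_n$.

Section 2 states the assumptions and the regularity of $\pi$. Section 3 estimates $g$ and $v$. Section 4 gives the upper and lower bounds for $\sigma^2$. Section 5 contains an example, and Section 6 the proofs.

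## 2 Model

Fix $\beta\in[0,2)$, $K>1$ and an integer $r\ge3$. The functions are estimated on $A=[-1,1]$.

**A1.** The functions $b,\sigma,\xi$ are $K$-Lipschitz. Moreover $|b(0)|\le K$, $K^{-1}\le\sigma,\xi\le K$ and $xb(x)\le K-x^2/K$.

**A2.** The measure $\nu$ is carried by $[-K,K]\setminus\{0\}$, with $\int z^2\nu(dz)=1$ and $\int|z|^\beta\nu(dz)\le K$. On its support, $|z|\,\|\xi'\|_\infty\le1-1/K$.

**A3.** On each side of $0$, the derivatives of $b,\sigma,\xi$ of orders $1$ to $r$ exist and are bounded by $K$.

**A4.** The ratio $\xi/\sigma$ has a corner at $0$: $|[(\xi/\sigma)']|\ge1/K$.

The last condition of A2 makes the jump maps $\Phi_z(x)=x+\xi(x)z$ increasing and bi-Lipschitz. We denote by $\Theta$ the set of $(b,\sigma,\xi,\nu)$ satisfying A1–A4.

The constants hidden in $\lesssim$ depend neither on $n$ nor on the model within these assumptions, and $n$ is taken large. We write $T=n\Delta$ and $\langle x\rangle=(1+x^2)^{1/2}$. The semigroup of (1) is $P_t$, and its generator is
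$$\mathcal Lf=bf'+\tfrac12\sigma^2f''+Jf,\qquad Jf=\int\big(f\circ\Phi_z-f-z\xi f'\big)\,\nu(dz).$$

The first two lemmas are uniform versions of standard facts (see Elworthy and Li, 1994, and Masuda, 2007).

**Lemma 1.** *Assume A1–A2. For $q>1$, $0<t\le2$ and $f$ continuous with polynomial growth, $P_tf$ is locally Lipschitz and*
$$|(P_tf)'|\le C_q\,t^{-1/2}\,(P_t|f|^q)^{1/q}.$$

**Lemma 2.** *Assume A1–A2. There is a unique invariant law $\pi$. Its moments of each order are uniformly bounded, and $\|P_t(x,\cdot)-\pi\|_{TV}\lesssim\langle x\rangle^2e^{-ct}$. For fixed $M,\delta>0$, we have $\pi((y-\delta,y+\delta))\gtrsim1$ whenever $|y|\le M$.*

In particular, the stationary process is exponentially mixing, uniformly over the class.

**Theorem 3.** *Assume A1–A2 and set $\gamma=\min(1,2-\beta)$.*

1. *The law $\pi$ has a bounded Lipschitz density, which is bounded below on compact sets.*
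2. *The function $\sigma^2\pi$ is differentiable, and its derivative is $\gamma$-Hölder on compact sets.*
3. *Under A3, there are polynomials $\pi_+,\pi_-$ of degree at most $2$ such that $|\pi(y)-\pi_\pm(y)|\lesssim|y|^{3-\beta}$ for $0\le\pm y\le1$.*

*All these bounds are uniform over the class.*

Set $\theta=(\int z^4\nu(dz))^{-1/2}$ and $v=\xi^2/\theta$. By A2 and Hölder's inequality, $\theta$ and $v$ are bounded above and below. For real $t$,
$$(g-tv)\pi=\sigma^2\pi\,\big(1+(1-t/\theta)\,\xi^2/\sigma^2\big).$$
So, as soon as the Lipschitz function $\xi/\sigma$ is not $C^1$, the number $\theta$ is the only $t$ for which $(g-tv)\pi$ is $C^1$. The three functions $g,v,\pi$ then determine $\sigma$ and $\xi$.

Under A3–A4, let $\kappa=[\pi']/\pi(0)$. The relation $[(\sigma^2\pi)']=0$ gives $\kappa=-[(\ln\sigma^2)']$ and
$$\theta=\frac{[g']+\kappa\,g(0)}{[v']+\kappa\,v(0)},\qquad\sigma^2=g-\theta v,\qquad\xi^2=\theta v. \tag{2}$$
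The denominator equals $2v(0)\,[(\ln(\xi/\sigma))']$, which is bounded away from zero.

## 3 Estimation of $\sigma^2+\xi^2$ and of the fourth moment

Let $F_j=\mathcal L(x^j)$ for $1\le j\le4$. Applying $\mathcal L$ to $(\cdot-x)^2$ and $(\cdot-x)^4$ at the point $x$ gives
$$g=F_2-2xF_1,\qquad v^2=F_4-4xF_3+6x^2F_2-4x^3F_1. \tag{3}$$

We need to estimate the $F_j$ with a bias smaller than a high power of $\Delta$. Finite differences in time are not enough, because the corner can prevent $t\mapsto P_tf(x)$ from being smooth at $t=0$. We therefore differentiate at a positive time and use the initial position as an instrument.

Let $c_0,\dots,c_r$ satisfy $\sum_ic_iQ(i)=Q'(0)$ for every polynomial $Q$ of degree at most $r$.

**Lemma 4.** *Assume A1–A2, and fix a polynomial $f$ and $M>0$. For $|x|\le M$, $0<t\le1$ and $r\Delta\le1$,*
$$\Big|\frac1\Delta\sum_{i=0}^rc_iP_{t+i\Delta}f(x)-P_t\mathcal Lf(x)\Big|\lesssim\Delta^rt^{-r-1}.$$

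Let $\Delta=n^{-a}$ with $0<a<1$, and set
$$\ell=\lceil\Delta^{-1/2}\rceil,\quad H=1/\lceil\Delta^{-1/40}\rceil,\quad\Lambda=1+\lceil4K^2/a\rceil,\quad M=2+(r+1)(\Lambda+1).$$
Divide $[-M,M]$ into cells of length $H$, so that $0$ is a knot. Let $S$ be the space of functions that are polynomials of degree less than $r$ on each cell and vanish outside $[-M,M]$.

For $0\le k<n'=n-\ell-r$, put
$$U_k=\frac1\Delta\sum_{i=0}^rc_i\,X_{(k+\ell+i)\Delta}^{\,j}.$$
The estimator $\hat F_j\in S$ solves the linear system
$$\sum_{k<n'}\varphi(X_{k\Delta})\big(U_k-\hat F_j(X_{(k+\ell)\Delta})\big)=0\qquad\text{for all }\varphi\in S. \tag{4}$$
If (4) has no unique solution, we set $\hat F_j=0$. Write $\|f\|_*=\sup_A|f|+|f'(0+)|+|f'(0-)|$.

**Proposition 5.** *Assume A1–A3 with $r\ge3+20/a$. Then*
$$\mathbb E\big(1\wedge\|\hat F_j-F_j\|_*^2\big)\lesssim n^{-1}\Delta^{-6/5}.$$

Substituting the $\hat F_j$ in (3) defines $\hat g$ and $\hat v$. For $\hat v$ we take the square root of the positive part.

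## 4 Estimation of $\sigma^2$

### 4.1 Upper bound

Choose continuous functions $\psi_0,\psi_1$ supported in $(0,1)$ such that $\int\psi_i(y)y^j\,dy=\mathbf 1_{i=j}$ for $j=0,1,2$. With $h=n^{-1/(7-2\beta)}$, define
$$\hat\pi_0=\frac1{nh}\sum_{k=1}^n\psi_0\Big(\frac{X_{k\Delta}}h\Big),\qquad\hat\pi_1=\frac1{nh^2}\sum_{k=1}^n\psi_1\Big(\frac{|X_{k\Delta}|}h\Big).$$
The condition $a<a_*$ means that $h$ is polynomially smaller than $\sqrt\Delta$.

**Proposition 6.** *Assume A1–A3. If $\Delta=n^{-a}$ with $0<a<a_*$, or if $\Delta$ is fixed, then*
$$\mathbb E(\hat\pi_0-\pi(0))^2+\mathbb E(\hat\pi_1-[\pi'])^2\lesssim\rho_n.$$

Define $\hat\sigma^2$ and $\hat\xi^2$ by substituting $\hat g$, $\hat v$ and $\hat\kappa=\hat\pi_1/\hat\pi_0$ in (2). Values at $0$ are read as right limits. Both estimators are clipped to $[0,K^2]$, and are set to $0$ if the formula is undefined.

**Theorem 7.** *Let $\Delta=n^{-a}$ with $0<a<a_*$, and let $r\ge3+20/a$. Then*
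$$\sup_\Theta\ \mathbb E\Big(\sup_A|\hat\sigma^2-\sigma^2|^2+\sup_A|\hat\xi^2-\xi^2|^2\Big)\lesssim n^{-2(2-\beta)/(7-2\beta)}.$$

### 4.2 Lower bounds

Let $\Theta_0$ be the set of models satisfying A1–A2 with $b(x)=-x$ and with $\sigma,\xi$ constant. For a set $\Theta'$ of models, put
$$\mathcal R_n(\Theta')=\inf_{\tilde\sigma^2}\ \sup_{\Theta'}\ \mathbb E\|\tilde\sigma^2-\sigma^2\|_{L^2(A)}^2,$$
where the infimum is over all estimators.

**Theorem 8.** *Let $\Delta=n^{-a}$ with $0<a<1$, let $\varepsilon>0$, and let $K$ exceed a constant depending only on $r$.*

1. *If $a<a_*$, then $\mathcal R_n(\Theta)\gtrsim\rho_n$.*
2. *If $a\ge a_*$, then $\mathcal R_n(\Theta)\gtrsim\Delta^{2-\beta+\varepsilon}$.*
3. *For every $a$, $\mathcal R_n(\Theta_0)\gtrsim\Delta^{2-\beta+\varepsilon}$.*

*The same bounds hold for the estimation of $\xi^2$.*

**Remark 9.** The squared risks for $\sigma^2$ compare as follows.

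| | $0<a<a_*$ | $a_*\le a<1$ |
|---|---|---|
| Remainder in Schmisser's bound | $\Delta^{1-\beta/2}\ln^4n$ | $\Delta^{1-\beta/2}\ln^4n$ |
| Minimax risk, constant $\sigma$ and $\xi$ | $\gtrsim\Delta^{2-\beta+\varepsilon}$ | $\gtrsim\Delta^{2-\beta+\varepsilon}$ |
| Minimax risk, with a corner | $\asymp n^{-2(2-\beta)/(7-2\beta)}$ | $\gtrsim\Delta^{2-\beta+\varepsilon}$ |

For $a<a_*$, the model with three unknown functions and a corner is thus strictly easier than the model with known linear drift and constant $\sigma,\xi$.

**Remark 10.** Only Proposition 5 requires $\Delta\to0$. If $g$ is known and $\xi$ is known up to a factor, then (2) and Proposition 6 give the rate $\rho_n$ at a fixed sampling step. For Lévy processes observed at a fixed step, a Brownian component leads to logarithmic rates (Neumann and Reiß, 2009).

## 5 Example

The fourth model simulated by Schmisser has $b(x)=-2x$, $\sigma=\xi=1$ and a lacunary Lévy measure. Normalised to unit variance, this measure is
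$$\nu=\sum_{k\ge1}2^{k-1}\big(\delta_{2^{-k}}+\delta_{-2^{-k}}\big).$$
Her truncated estimator overestimates $\sigma^2$ in that model. The measure is not stable-like, so the bias corrections cited above do not cover it.

Now replace $\xi=1$ by $\xi(x)=1+e^{-|x|}$. Then A1–A4 hold for every $\beta\in(1,2)$, with $K$ large. For instance, with $\beta=3/2$ and $\Delta=n^{-1/4}$, the three rows of the table are $n^{-1/16}$, $n^{-1/8}$ and $n^{-1/4}$, up to logarithms and $\varepsilon$.

These comparisons are asymptotic. We have not optimised $r$ or the tuning constants, and we report no simulations. The estimator uses the value of $\beta$ and the position of the corner.

## 6 Proofs

We use the standard moment and differentiability properties of stochastic flows with jumps (Kunita, 2004). For every $p$, $\mathbb E_x\sup_{t\le2}\langle X_t\rangle^p\lesssim\langle x\rangle^p$. If the coefficients are smooth with bounded derivatives, then $X_t$ is smooth in $x$, and its derivatives have moments of all orders that are bounded in $x$ and $t\le2$. For $\partial_xX_t$, these bounds involve only the Lipschitz constants.

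Lemmas 1 and 4 are proved for mollified coefficients, with constants independent of the mollification. They pass to the limit because the solutions converge in every $L^p$. For Lemma 1, one first integrates the inequality over an interval.

### 6.1 Proof of Lemma 1

By approximation we may take $f$ smooth with compact support. By Itô's formula, $f(X_t)-P_tf(x)$ is the sum of $\int_0^t(P_{t-s}f)'(X_s)\sigma(X_s)\,dW_s$ and a purely discontinuous martingale. Hence
$$\mathbb E_x\Big(f(X_t)\int_0^t\frac{\partial_xX_s}{\sigma(X_s)}\,dW_s\Big)=\int_0^t\mathbb E_x\big((P_{t-s}f)'(X_s)\,\partial_xX_s\big)\,ds=t\,(P_tf)'(x).$$
The stochastic integral has norm $O(\sqrt t)$ in $L^{q/(q-1)}$, so Hölder's inequality gives the result. ∎

### 6.2 Proof of Lemma 2

By A1–A2, $\mathcal L\langle x\rangle^{2p}\le C_p-c_p\langle x\rangle^{2p}$ for every integer $p\ge1$. This gives a Lyapunov condition and the moment bounds.

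Let $|x|,|y|\le M$, and let $\tilde X$ solve (1) from $x$ with the drift replaced by $-\lambda(\cdot-y)$. Then
$$\mathbb E(\tilde X_1-y)^2\le4M^2e^{-2\lambda}+K^2/\lambda.$$
For $\lambda$ large, $|\tilde X_1-y|<\delta$ therefore has probability at least $1/2$. By Girsanov's theorem, the relative entropy of the law of $\tilde X$ with respect to that of $X$ on $[0,1]$ is bounded. Hence
$$P_1(x,(y-\delta,y+\delta))\ge c(M,\delta)>0. \tag{5}$$

Lemma 1 gives $\|P_1(x,\cdot)-P_1(x',\cdot)\|_{TV}\lesssim|x-x'|$. Together with (5), this yields $\|P_2(x,\cdot)-P_2(x',\cdot)\|_{TV}\le1-c(M)$ for $|x|,|x'|\le M$.

Harris's theorem states that such an overlap on the sublevel sets of a Lyapunov function $V$ implies a unique invariant law and the bound $CV(x)e^{-ct}$ in total variation. Its constants depend only on those of the two conditions (see Hairer et al., 2011). The last assertion of the lemma follows by integrating (5) against $\pi$. ∎

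### 6.3 Proof of Theorem 3

**The stationarity equation.** For $f\in C_c^2$, Taylor's formula gives $\int Jf\,d\pi=\int f''m$, where
$$m=\int m_z\,\nu(dz),\qquad m_z(y)=\int_{\Phi_z^{-1}(y)}^y(\Phi_z(x)-y)\,\pi(dx)\ge0.$$
The last integral is oriented, and $m$ is integrable. The identity $\int\mathcal Lf\,d\pi=0$ reads $(\frac12\sigma^2\pi+m)''=(b\pi)'$ in the sense of distributions. All these measures are finite, so
$$\tfrac12\sigma^2\pi+m=B,\qquad B(y)=\int_{-\infty}^yb\,d\pi=-\int_y^\infty b\,d\pi. \tag{6}$$
We have $m\ge0$ and $|B(y)|\lesssim\langle y\rangle^{-1}$. Thus $\pi$ has a density, both $\pi$ and $b\pi$ are bounded, and $B$ is Lipschitz.

**Lipschitz continuity of $\pi$.** We have
$$m_z'(y)=z\xi(y)\pi(y)-\int_{\Phi_z^{-1}(y)}^y\pi,\qquad y-\Phi_z^{-1}(y)=z\xi(y)+O(z^2).$$
Suppose that $|\pi(y)-\pi(y')|\lesssim|y-y'|^s$ for some $s\in[0,1]$, which is true for $s=0$. Then
$$m_z=\tfrac12z^2\xi^2\pi+O(|z|^{2+s}),\qquad|m_z'|\lesssim|z|^{1+s}.$$
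For $\delta\le1$, the increment $|m_z(y+\delta)-m_z(y)|$ is therefore $O(z^2\delta^s)$ if $|z|\le\delta$, and $O(|z|^{1+s}\delta)$ otherwise.

Since $\int|z|^{2-\gamma}\nu(dz)\lesssim1$, the function $m$ is Hölder with exponent $\min(1,s+\gamma)$. By (6), so is $\pi$. After finitely many steps, $\pi$ is Lipschitz.

**Regularity of $\sigma^2\pi$.** Let $\pi_z=(\pi/\Phi_z')\circ\Phi_z^{-1}$. Then $|\pi_z-\pi|\lesssim|z|$ and
$$m_z''=z(\xi\pi)'+\pi_z-\pi. \tag{7}$$
So $|m_z'|\lesssim z^2$ and $|m_z''|\lesssim|z|$, which gives
$$|m_z'(y+\delta)-m_z'(y)|\lesssim\min(z^2,|z|\delta)\le|z|^{2-\gamma}\delta^\gamma.$$
Hence $m'$ is $\gamma$-Hölder. Since $B'=b\pi$ is locally Lipschitz, (6) proves assertion 2.

**One-sided expansions.** If $\beta\ge1$, assertion 3 follows from assertion 2 on dividing by $\sigma^2$.

Let $\beta<1$. Then $\gamma=1$, so $\pi'$ is Lipschitz on $(0,1]$. By A3, $\pi_z$ is Lipschitz on each side of $\Phi_z(0)=z\xi(0)$. The oscillation of $\pi_z-\pi$ on $(0,\delta)$ is thus $O(\delta)$ if $|z|>K\delta$, and it is always $O(|z|)$. By (6) and (7), the oscillation of $(\sigma^2\pi)''$ on $(0,\delta)$ is at most a constant times
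$$\delta+\int\min(|z|,\delta)\,\nu(dz)\lesssim\delta^{1-\beta}.$$
Integrating twice and dividing by $\sigma^2$ gives $\pi_+$. The left side is treated in the same way.

**Lower bound on $\pi$.** Fix $y$ in a compact set and let $I=(y-\delta,y+\delta)$. Define $f(x)=G(|x-y|)$, where $G$ is $C^1$, vanishes on $[\delta,\infty)$ and satisfies $G''(d)=d^{\gamma-1}$ on $(0,\delta)$. Then $f\ge0$, $|f'|\le\delta^\gamma/\gamma$, and $f+(\delta^\gamma/\gamma)|\cdot-y|$ is convex.

At a point with $d=|x-y|>0$, convexity gives
$$Jf(x)\ge-\frac{2\delta^\gamma}\gamma\int(K|z|-d)_+\,\nu(dz)\ge-C\delta^\gamma d^{\gamma-1}.$$
For a small fixed $\delta$, the term $\frac12\sigma^2f''$ dominates, and $\mathcal Lf\gtrsim1$ on $I\setminus\{y\}$. Outside $I$ we have $\mathcal Lf\ge0$, because $f$ is nonnegative and vanishes there.

Integrate (6) against the measure $f''$, which has an atom $-2\delta^\gamma/\gamma$ at $y$. This gives
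$$\frac{\delta^\gamma}\gamma\,\sigma^2(y)\pi(y)=\int_{x\ne y}\mathcal Lf\,d\pi\gtrsim\pi(I).$$
By Lemma 2, $\pi(I)\gtrsim1$. ∎

### 6.4 Proof of Lemma 4

Put $|f|_p=\sup|f|/\langle x\rangle^p$. Let $f$ be smooth, with $f$ and all its derivatives $O(\langle x\rangle^p)$. This class is preserved by $P_t$, and $\mathcal L$ maps it into the class of order $p+1$. Lemma 1 gives $|(P_tf)'|_p\lesssim t^{-1/2}|f|_p$.

The function $w_t=(P_tf)'$ solves $\partial_tw=\mathcal Lw+\mathcal Bw$, where
$$\mathcal Bw=\sigma\sigma'w'+b'w+\xi'\int z\,(w\circ\Phi_z-w)\,\nu(dz).$$
Set $N(t)=|w_t|_p+|w_t'|_p$, so that $|\mathcal Bw_t|_p\lesssim N(t)$. Duhamel's formula and Lemma 1 give, for $t_1<t$,
$$N(t)\lesssim(t-t_1)^{-1/2}|w_{t_1}|_p+\int_{t_1}^t(t-s)^{-1/2}N(s)\,ds.$$
By the singular Gronwall inequality, $N(t)\lesssim(t-t_1)^{-1/2}|w_{t_1}|_p$. Taking $t_1=t/2$ yields $N(t)\lesssim t^{-1}|f|_p$, and hence $|\mathcal LP_tf|_{p+1}\lesssim t^{-1}|f|_p$.

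Since $\partial_t^jP_tf=(\mathcal LP_{t/j})^jf$, we obtain $|\partial_t^jP_tf|_{p+j}\lesssim t^{-j}|f|_p$. Taylor's formula in time, with $j=r+1$, proves the lemma. ∎

### 6.5 Proof of Proposition 5

Write $F=F_j$ and $t_0=\ell\Delta\asymp\sqrt\Delta$. Let $(\varphi_\lambda)$ be the basis of $S$ made of Legendre polynomials on the cells, normalised by $\int\varphi_\lambda^2=H$. There are $O(1/H)$ of them and they are uniformly bounded. We identify $S$ with coefficient vectors, and use the maximum norm and its operator norm. Define
$$\hat\Gamma_{\lambda\mu}=\frac1{n'H}\sum_{k<n'}\varphi_\lambda(X_{k\Delta})\,\varphi_\mu(X_{(k+\ell)\Delta}),\qquad\Gamma_{\lambda\mu}=\frac1H\int\varphi_\lambda\varphi_\mu\,d\pi.$$
The matrix $\Gamma$ is block diagonal, and $\|\Gamma^{-1}\|\lesssim1$ by Theorem 3.

Let $\Omega$ be the event on which both of the following hold:

- $\|\hat\Gamma-\Gamma\|\le H$;
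- $|X_{(k+\ell)\Delta}-X_{k\Delta}|\le\Lambda$ for every $k<n'$ with $|X_{k\Delta}|\le M$.

**Bound of $\mathbb P(\Omega^c)$.** We have $\mathbb E(X_{t_0}-X_0)^2\lesssim t_0$, and $\pi$ is bounded. A given knot therefore lies between $X_0$ and $X_{t_0}$ with probability $O(t_0^{1/3})$. Within a cell, $\varphi_\mu$ has Lipschitz constant $O(1/H)$. It follows that
$$\|\mathbb E\hat\Gamma-\Gamma\|\lesssim H^{-3}t_0^{1/3}=o(H).$$
By exponential mixing, each entry of $\hat\Gamma$ has variance $O(H^{-2}/T)$, so $\mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|^2\lesssim H^{-6}/T$. The first condition thus fails with probability $O(H^{-8}/T)$.

For the second condition, start at $|x|\le M$. Up to time $t_0$, and before the exit from $[x-\Lambda,x+\Lambda]$, the drift moves the process by at most $1$. The martingale part has jumps bounded by $K^2$ and predictable variation at most $2K^2t_0$. We apply the exponential martingale inequality with parameter $K^{-2}\ln(1/t_0)$. It bounds the exit probability by $Ct_0^{(\Lambda-1)/K^2}\lesssim n^{-2}$. Therefore
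$$\mathbb P(\Omega^c)\lesssim H^{-8}/T\asymp n^{-1}\Delta^{-6/5}.$$

**Decomposition of the error.** By A3 there is $F_H\in S$ such that, on each cell, $|F-F_H|\lesssim H^r$ and $|F'-F_H'|\lesssim H^{r-1}$. By (4), $\hat\Gamma(\hat F_j-F_H)=e+e'$, where
$$e_\lambda=\frac1{n'H}\sum_k\varphi_\lambda(X_{k\Delta})\Big(U_k-F(X_{(k+\ell)\Delta})+\big((F-F_H)\mathbf 1_{[-M,M]}\big)(X_{(k+\ell)\Delta})\Big),$$
$$e'_\lambda=\frac1{n'H}\sum_k\varphi_\lambda(X_{k\Delta})\,\big(F\,\mathbf 1_{[-M,M]^c}\big)(X_{(k+\ell)\Delta}).$$
On $\Omega$ we have $\|I-\Gamma^{-1}\hat\Gamma\|\lesssim H$, so
$$\hat\Gamma^{-1}=\sum_{i\ge0}(I-\Gamma^{-1}\hat\Gamma)^i\,\Gamma^{-1}\qquad\text{and}\qquad\|\hat\Gamma^{-1}\|\lesssim1. \tag{8}$$

**Bound of $e$.** By Lemma 4, $|\mathbb Ee_\lambda|\lesssim H^{-1}(\Delta^{(r-1)/2}+H^r)\lesssim H^{r-1}$.

Since $\sum c_i=0$, Itô's formula splits $U_k$ into two parts. The first is a combination of time averages of $F(X_s)$ and has bounded moments of every order. The second is a combination of martingale increments over at most $r$ steps and has variance $O(1/\Delta)$.

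The summands coming from the second part are uncorrelated at lags greater than $r$. All other summands are handled by the covariance inequality for mixing processes. This gives $\operatorname{Var}(e_\lambda)\lesssim H^{-2}/T$, and
$$\mathbb E\|e\|^2\lesssim H^{-3}(T^{-1}+H^{2r}).$$

**Bound of $e'$.** On $\Omega$, $\|e'\|\lesssim1/H$, and $e'$ is carried by cells in $\{|x|\ge M-\Lambda-1\}$. Each multiplication by $I-\Gamma^{-1}\hat\Gamma$ extends the support by at most $\Lambda+1$. By the choice of $M$, the terms $i\le r$ of (8), applied to $e'$, vanish on $(-2,2)$. The other terms have total norm $O(H^r)$.

Differentiation in $S$ costs a factor $1/H$. Since $r\ge3+20/a$, we conclude that
$$\mathbb E\big(\|\hat F_j-F\|_*^2\,\mathbf 1_\Omega\big)\lesssim H^{-5}(T^{-1}+H^{2r})\lesssim n^{-1}\Delta^{-6/5}.\qquad∎$$

### 6.6 Proof of Proposition 6

By Theorem 3(3), the biases of $\hat\pi_0$ and $\hat\pi_1$ are $O(h^{3-\beta})$ and $O(h^{2-\beta})$. Since $h^{4-2\beta}=1/(nh^3)=\rho_n$, it remains to bound both variances by $C/(nh^3)$. By mixing, the covariances at time lags greater than $C\ln n$ are negligible when $C$ is large.

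Each covariance of the sequence $\psi_0(X_{k\Delta}/h)$ is $O(h)$. Hence $\operatorname{Var}(\hat\pi_0)\lesssim\ln n/(n\Delta h)\lesssim1/(nh^3)$.

For $\hat\pi_1$, put $f=\psi_1(|\cdot|/h)/\|\psi_1\|_\infty$, $u=P_t|f|$ and $\tau=t\wedge1$. Apply Lemma 1 over the time $\tau$ to $P_{t-\tau}|f|$ and $P_{t-\tau}f$. Both functions are bounded by $1$, so
$$|u'|+|(P_tf)'|\lesssim\tau^{-1/2}u^{1/q}. \tag{9}$$
Thus $u^{1-1/q}$ has Lipschitz constant $O(\tau^{-1/2})$. It follows that $u\gtrsim u(x)$ on an interval around $x$ of length $c\sqrt\tau\,u(x)^{1-1/q}$.

Now $\pi$ is bounded below on compact sets, and $\int u\,d\pi=\int|f|\,d\pi\lesssim h$. For $|x|\le1$ this gives $\sqrt\tau\,u(x)^{2-1/q}\lesssim h$, that is,
$$u(x)^{1/q}\lesssim(h/\sqrt\tau)^{\eta},\qquad\eta=1/(2q-1)\in(0,1).$$
By (9), $\pi P_tf$ has Lipschitz constant $O(h^\eta\tau^{-(1+\eta)/2})$ on $[-1,1]$. The function $f$ is supported in $[-h,h]$ and $\int f=0$. Therefore $|\int f\,d\pi|\lesssim h^2$ and
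$$|\operatorname{Cov}(f(X_0),f(X_t))|\lesssim h^{2+\eta}\tau^{-(1+\eta)/2}.$$

The sum of these bounds over $0<t=k\Delta\le C\ln n$ is $O(h^{2+\eta}\ln n/\Delta)$. Because $a<a_*$, this is $O(h)$ when $q$ is close to $1$. Also $\operatorname{Var}f(X_0)\lesssim h$. Hence $\operatorname{Var}(\hat\pi_1)\lesssim1/(nh^3)$. ∎

### 6.7 Proof of Theorem 7

Let
$$E=\sum_{j=1}^4\|\hat F_j-F_j\|_*+|\hat\pi_0-\pi(0)|+|\hat\pi_1-[\pi']|.$$
Uniformly over $\Theta$, the true quantities in (2) and (3) are bounded on $A$. Moreover $v$, $\pi(0)$ and the denominator in (2) are bounded away from zero.

There is thus a constant $c>0$ such that, when $E\le c$, both estimation errors are $O(E)$ uniformly on $A$. By clipping, they are always $O(1\wedge E)$. Propositions 5 and 6 give $\mathbb E(1\wedge E^2)\lesssim\rho_n+n^{-1}\Delta^{-6/5}$. Since $\Delta\ge h^2$, the last term is at most $1/(nh^3)=\rho_n$. ∎

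### 6.8 Proof of Theorem 8

In case 1, take $h=n^{-1/(7-2\beta)}$. In cases 2 and 3, take $h=\Delta^{1/2+\varepsilon/4}$. In every case there is an integer $R\ge4$ with $(h/\sqrt\Delta)^R\le1/n$. Put $\delta=ch^{2-\beta}$, where the small constant $c$ is chosen last. The constants below do not depend on $c$.

**The two models.** Let $\omega\in C_c^\infty(-1,1)$ be even, with integral $1$ and vanishing moments of orders $1$ to $R$. Set $\omega_h=\omega(\cdot/h)/h$. Let $\mu_+$ and $\mu_-$ be the positive and negative parts of the measure $\frac\delta2\omega_h''(z)\,dz$.

Put $s(x)=\varsigma e^{-|x|}$. In cases 1 and 2, $\varsigma>0$ is a small absolute constant. In case 3, $\varsigma=0$. Both models have drift $-x$, and
$$\sigma_+^2=1+s,\qquad\sigma_-^2=1+\delta+s.$$
The jumps of $X$ have intensity $\frac12(\delta_1+\delta_{-1})+\mu_\pm$, where $\delta_{\pm1}$ are Dirac masses. Thus $\xi_\pm^2=1+\int z^2\mu_\pm(dz)$ is constant, and $\nu_\pm$ is the image of this intensity under $z\mapsto z/\xi_\pm$.

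We have $\int|z|^\beta\mu_\pm(dz)\lesssim c$. For $c$ small and $K$ large, both models therefore belong to $\Theta$, or to $\Theta_0$ in case 3. They satisfy
$$\sigma_-^2-\sigma_+^2=\xi_+^2-\xi_-^2=\delta.$$

Let $\pi^+$ be the stationary law of the first model, and let $d_H$ be the Hellinger distance. We shall prove that
$$\int d_H^2\big(P^+_\Delta(x,\cdot),P^-_\Delta(x,\cdot)\big)\,\pi^+(dx)\lesssim\varsigma^2\delta^2h^3+n^{-2}. \tag{10}$$

**Two reductions.** Let $\chi\in C_c^\infty$ equal $1$ on $[-1,1]$, and replace the drift by $\bar b(x)=-x\chi(\Delta^{1/4}x)$. For a process started from $\pi^+$, the moment bounds show that this changes the path on $[0,\Delta]$ with probability $O(n^{-2})$. It suffices to prove (10) for the modified processes.

Next, let $\zeta_t$ be the sum of the jumps of size $\pm1$ up to time $t$. This process has the same law in both models. By convexity of $d_H^2$, it suffices to prove the bound conditionally on $\zeta$, uniformly in $\zeta$. We then study $Y=X-\zeta$, whose coefficients are evaluated at $Y_t+\zeta_t$.

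**A series for the characteristic function.** Write $s(x)=\int e^{ikx}\hat s(k)\,dk$ and $\bar b(x)=\int e^{ikx}\hat b(k)\,dk$, and set $\varrho=\hat s+\sqrt\Delta\,|\hat b|$. Here $\hat s$ is $\varsigma$ times the Cauchy density. The term $\sqrt\Delta\,\hat b(k)$ is a fixed Schwartz function evaluated at $\Delta^{-1/4}k$. Hence
$$\|\varrho\|_1\le\varsigma+o(1),\qquad\|(1\wedge h|k|)^R\varrho\|_2\lesssim\varsigma h^{3/2}+n^{-1}. \tag{11}$$
We take $\varsigma$ small enough that $\|\varrho\|_1\le1/100$.

Define
$$\Psi_+(w)=\frac{w^2}2+\int(1-\cos wz)\,\mu_+(dz),\qquad\Psi_-(w)=\frac{(1+\delta)w^2}2+\int(1-\cos wz)\,\mu_-(dz).$$
Two integrations by parts give $\Psi_-(w)-\Psi_+(w)=\frac\delta2w^2\big(1-\int e^{ihwz}\omega(z)\,dz\big)$. For $w=u-i\lambda$ with $|\lambda|\le1/h$, we thus have
$$|\Psi_\pm(w)-w^2/2|\lesssim\delta|w|^2,\qquad|\Psi_+(w)-\Psi_-(w)|\lesssim\delta|w|^2(1\wedge h|w|)^R. \tag{12}$$

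Fix a duration $\tau\le\Delta$ and put $D(w)=|w|^2+1/\tau$. By (12),
$$\operatorname{Re}\Psi_\pm(w)\ge0.04\,D(w)-0.55\lambda^2-1/\tau. \tag{13}$$

The function $\phi_t(w)=\mathbb E_xe^{iwY_t}$ is bounded on each horizontal line, because the coefficients and jumps of $Y$ are bounded. By Itô's formula,
$$\partial_t\phi_t(w)=-\Psi_\pm(w)\phi_t(w)+\int V_t(w,k)\,\phi_t(w+k)\,dk,$$
where $V_t(w,k)=e^{ik\zeta_t}\big(iw\hat b(k)-\frac12w^2\hat s(k)\big)$. The kernel $V$ is the same in both models, and $|V_t(w,k)|\le D(w)\varrho(k)$.

Iterating Duhamel's formula gives
$$e^{-iwx}\phi_\tau(w)=\sum_{N\ge0}\int_{\mathbb R^N}e^{i(k_1+\dots+k_N)x}\,G_N^\pm(u,k)\,dk. \tag{14}$$
With $w_j=w+k_1+\dots+k_j$, the coefficients are
$$G_N^\pm=\int_{t_0+\dots+t_N=\tau}\ \prod_{j=0}^Ne^{-t_j\Psi_\pm(w_j)}\prod_{j=1}^NV_{t_j+\dots+t_N}(w_{j-1},k_j)\,dt_0\cdots dt_{N-1}.$$

Put $Q=\sum_jt_jD(w_j)$ and $D_*=\min_jD(w_j)$. By (13), the product of exponentials has modulus at most $e^{1+0.55\tau\lambda^2}e^{-0.04Q}$. We split the last factor into three.

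- A factor $e^{-0.02Q}$ is integrated in $t_0,\dots,t_{N-1}$. It cancels the factors $D(w_{j-1})$ coming from $V$, at the cost $50^N$.
- A factor $e^{-0.01Q}$ is bounded by $e^{-\tau D_*/100}$.
- The last factor $e^{-0.01Q}$ is kept for the difference of the two models. By (12), linear interpolation between $\Psi_+$ and $\Psi_-$ produces a factor $C\delta Q\max_j(1\wedge h|w_j|)^R$, and $Qe^{-0.01Q}$ is bounded.

We obtain
$$|G_N^\pm|\le\bar G_N:=e^{1+0.55\tau\lambda^2}\,50^N\,e^{-\tau D_*/100}\prod_{j=1}^N\varrho(k_j), \tag{15}$$
$$|G_N^+-G_N^-|\lesssim\delta\,\bar G_N\max_j(1\wedge h|w_j|)^R. \tag{16}$$
The same time integration bounds the remainder after $N$ iterations by a multiple of $(50\|\varrho\|_1)^N\sup|\phi|$. This justifies (14).

We now use chaining and exponential weights, as in classical heat kernel estimates (see Fabes and Stroock, 1986).

**Lower bound of the transition density.** Take $\lambda=0$. Since $e^{-\tau D_*/100}\le\sum_je^{-\tau w_j^2/100}$, the series (14) is integrable in $u$. So $Y_\tau$ has a continuous density $p_\tau^\pm(x,\cdot)$.

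Let $\mathcal N_\tau$ be the centred normal density with variance $\tau$. Using (12) for $N=0$ and (15) for $N\ge1$, we get
$$|p_\tau^\pm(x,y)-\mathcal N_\tau(y-x)|\le C(\varsigma+o(1))\,\tau^{-1/2}.$$
The constant $C$ is absolute, and the bound is uniform in $\tau\le\Delta$, in $\zeta$ and in the starting time. Fix $\varsigma$ so small that $p_\tau^\pm\ge\frac12\mathcal N_\tau$ for $|y-x|\le32\sqrt\tau$.

For $d=|y-x|$, divide $[0,\Delta]$ into $m=1+\lfloor d^2/(900\Delta)\rfloor$ steps of length $\tau=\Delta/m$. In the Chapman–Kolmogorov equation, restrict each intermediate point to within $\sqrt\tau$ of the linear interpolation from $x$ to $y$. Each displacement is then at most $d/m+2\sqrt\tau\le32\sqrt\tau$, and its square is at most $1.1\,d^2/m^2+44\tau$. Hence
$$p_\Delta^\pm(x,y)\ge\frac1{2\sqrt\Delta}\,e^{-0.55d^2/\Delta-23m}\gtrsim\Delta^{-1/2}e^{-0.6d^2/\Delta}. \tag{17}$$

**Bound of the difference.** Take $\tau=\Delta$ and write $u_j=\operatorname{Re}w_j$. We have $\max_j|w_j|\le\sqrt{D_*}+\sum_i|k_i|$, and
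$$(h\sqrt{D_*})^Re^{-\Delta D_*/200}\lesssim(h/\sqrt\Delta)^R\le n^{-1}.$$
By (16), $|G_N^+-G_N^-|$ is therefore at most a constant times
$$\delta\,e^{0.55\Delta\lambda^2}\,50^N(N+1)^R\,\sum_{j=0}^Ne^{-\Delta u_j^2/200}\Big(n^{-1}+\sum_{i=1}^N(1\wedge h|k_i|)^R\Big)\prod_{l=1}^N\varrho(k_l).$$

Split $G_N^+-G_N^-$ into pieces, each dominated by one term of this sum. We bound the contribution of each piece to (14) in $L^2(\pi^+(dx)\,du)$, leaving out the common prefactor.

- For a term containing $n^{-1}$, Minkowski's inequality in all the $k_l$ gives $Cn^{-1}\Delta^{-1/4}\|\varrho\|_1^N$.
- For a term containing $(1\wedge h|k_i|)^R$, use Minkowski's inequality in the $k_l$ with $l\ne i$. Then use the boundedness of $\pi^+$ and Plancherel's identity between $x$ and $k_i$. Integrating first in $u$, we get $C\Delta^{-1/4}\|(1\wedge h|k|)^R\varrho\|_2\,\|\varrho\|_1^{N-1}$.

The sum over $N$ converges because $50\|\varrho\|_1\le1/2$. By (11) and Plancherel's identity between $u$ and $y$,
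$$\iint(p_\Delta^+-p_\Delta^-)^2\,e^{2\lambda(y-x)}\,dy\,\pi^+(dx)\lesssim\Delta^{-1/2}e^{1.1\Delta\lambda^2}\,\delta^2(\varsigma^2h^3+n^{-2}). \tag{18}$$

**Proof of (10).** Consider the strip $j\le(y-x)/\sqrt\Delta<j+1$, for an integer $j$ with $|j|\le1+\ln n$. Take $\lambda=j/\sqrt\Delta$, which satisfies $|\lambda|\le1/h$. By (17) and (18), the integral of $(p_\Delta^+-p_\Delta^-)^2/p_\Delta^+$ over this strip is at most a constant times
$$\delta^2(\varsigma^2h^3+n^{-2})\exp\big(-0.9j^2+2|j|+0.6(|j|+1)^2\big).$$
These bounds are summable in $j$.

Outside the strips, (15) gives $\mathbb E_xe^{\lambda(Y_\Delta-x)}\lesssim e^{0.55\Delta\lambda^2}$. Taking $\lambda=\pm\ln n/\sqrt\Delta$, we see that both laws put mass $O(e^{-0.45\ln^2n})$ there. This proves (10).

**Conclusion.** For two Markov chains with the same initial law, the squared total variation distance between their laws is at most a universal constant times the expected sum of the one-step squared Hellinger distances. The expectation may be taken under the first chain (Jacod and Shiryaev, 2003, Section V.4).

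Start both models from $\pi^+$ and observe $2n$ steps. By (10), the squared total variation distance is at most
$$Cc^2\varsigma^2\,nh^{7-2\beta}+o(1).$$
In cases 1 and 2 we have $nh^{7-2\beta}\le1$, and in case 3 we have $\varsigma=0$. For $c$ small, the distance is thus at most $1/3$.

The last $n+1$ observations are stationary in the first model. In the second, by Lemma 2, their law is at total variation distance $o(1)$ from the stationary one. The two stationary experiments are therefore at distance at most $1/2$.

Le Cam's two-point bound now gives a risk of order at least $\delta^2\asymp h^{4-2\beta}$, both for $\sigma^2$ and for $\xi^2$. This is $\rho_n$ in case 1, and at least $\Delta^{2-\beta+\varepsilon}$ in cases 2 and 3. ∎
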